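\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asp}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\cov}{\operatorname{Cov}}
\allowdisplaybreaks

\title{\bf A Short Proof of the Tail Approximation for Partial Coherences
of High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing many partial coherences at once requires approximations of null
distributions whose relative error is small far into the tail. The main theorem
of Krampe and Paparoditis provides such an approximation for the maximum over
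frequencies of a de-biased estimator. We give a short, self-contained proof. It
rests on one Gaussian interpolation, applied to functions whose derivatives are
bounded by a multiple of the function itself, and it needs no big and small
blocks, no strong approximation and no imported inequality for quadratic forms.
Two counterexamples show that the theorem is false as printed: the bias
condition is too weak and so, for some parameter values, is the rate condition.
We prove the full conclusion under corrected conditions, the rate condition
being sharp up to a power of $\log n$. Asymptotic normality, the level of the
individual tests and control of the false discovery rate follow from the same
lemmas.
\end{abstract}

\section{Introduction}

The partial coherence measures, frequency by frequency, the linear association
of two components of a vector process that remains when the other components are
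accounted for. Its zeros define a graphical model; see Dahlhaus (2000). For
high-dimensional processes, Krampe and Paparoditis (2025), hereafter KP,
construct a de-biased estimator of this parameter and consider its largest
studentized squared error $\cM_{uv}$ over $d$ frequencies. Their main result,
Theorem~5, states that
\begin{equation}\label{eq.main}
\sup_{0\le t\le 2(a+2b)\log n}\Big|\frac{P(\cM_{uv}\ge t)}{G_d(t)}-1\Big|\to0,
\qquad G_d(t)=1-(1-e^{-t/2})^d,
\end{equation}
where $n$ is the sample size, the truncation lag is of order $n^a$ and the
dimension is at most $n^b$. All references to statements of KP concern the arXiv
version of their paper.

Their proof follows Liu and Wu (2010) and Wu and Zaffaroni (2018). It truncates
the observations, forms big and small blocks, discards the small ones, truncates
the big ones, applies a coupling of Einmahl and Mason (1997) and then
decorrelates the resulting Gaussian vector. It is supported by sixteen lemmas and
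by inequalities for quadratic forms from the first two papers and from Zhang and
Wu (2021). We know of no other proof. Kreiss et al.\ (2024) and Chang et al.\
(2025) approximate maxima of lag-window estimators with small absolute error,
which does not give \eqref{eq.main}, while Deb et al.\ (2026) treat a de-biased
estimator at one frequency for Gaussian processes.

The present proof starts from a simple observation. Interpolate between a sum of
locally dependent vectors and a Gaussian vector, and let $h$ be the expectation
of a positive function $\Psi$ along the path. If the first three derivatives of
$\Psi$ are bounded by multiples of $\Psi$, then $|h'|\le\epsilon h$ with
$\epsilon$ small, so that the error is relative from the outset. This one step
removes the non-Gaussianity, the dependence between adjacent blocks and the
correlation between frequencies. In addition, each block of the spectral
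estimator is an average of products of two Fourier sums, so that only linear
sums have to be bounded.

Several ingredients are known. Interpolation under local dependence appears in
R\"ollin (2013). Smooth maxima with stable derivative bounds are used by
Chernozhukov et al.\ (2013), and a test function similar to ours by Jirak et
al.\ (2026). Closest to our comparison lemma are Zhang and Lu (2021), who obtain
relative errors for two Gaussian maxima by Gr\"onwall's inequality, and Liu and
Zhang (2021), who use truncated exponentials for locally dependent scalars; see
also Chernozhukov and Chetverikov (2026) for relative errors over rectangles.
The finite memory approximation is that of Liu and Wu (2010), and the expansion
of the estimator is in the spirit of Jankov\'a and van de Geer (2015).

Statement \eqref{eq.main} does not hold under the assumptions exactly as KP
print them. First, they allow a standardized bias of order $o(\log n)$, although
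a bias of order one already destroys the result. We require $o(\log^{-1/2}n)$,
which is automatic for every kernel if $a>1/3$ and for the uniform and flat-top
kernels always. Second, their rate condition permits rare failures of the pilot
estimator that are more likely than the event in \eqref{eq.main}. Under their
rate condition we prove the approximation with an explicit additive remainder,
and we show that this remainder is attained up to a logarithmic factor. This
gives \eqref{eq.main} whenever the remainder is negligible, which for a large
range of parameters needs no further condition. The assumptions on moments,
dependence, kernel and pilot estimator are those of KP or weaker.

Section~2 recalls the estimator and Section~3 states the consequences for
testing. Section~4 contains the assumptions and the main result,
Theorem~\ref{thm.max}. Six lemmas, the proofs of the theorems and the two
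counterexamples are given in Sections A, B and C, respectively.

{\bf Convention.} For vectors, $|x|$, $\|x\|_1$ and $\|x\|_\infty$ are the
Euclidean, sum and maximum norms, and $e_j$ is the $j$th unit vector. For
matrices, $A^*$ is the conjugate transpose and $\|A\|_2$, $\|A\|_F$, $\|A\|_1$,
$\|A\|_{\max}$ are the spectral, Frobenius, column sum and entrywise maximum
norms. We identify $\mathbb C$ with $\mathbb R^2$. Constants $c,C>0$ do not
depend on $n$, $p$, indices or frequencies, and $n$ is large. We write
$x\lesssim y$ for $x\le y\log^Cn$. An event is \emph{negligible} if its
probability is $O(n^{-k})$ for every $k$. All bounds are uniform, so a union of
$n^C$ negligible events is negligible.

\section{Estimation of the Partial Coherence}

Let $X_t=R(\eps_t,\eps_{t-1},\ldots)$ be a centered process in $\mathbb R^p$
with i.i.d.\ innovations $\eps_t$, autocovariances $\Gamma(h)=EX_hX_0^\top$ and
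spectral density $f$. Put $\Theta=f^{-1}$ and $\theta_u=\Theta e_u$, suppressing
the frequency $\omega$ where possible. For $u\ne v$ the complex partial
coherence is $\rho_{uv}=-\Theta_{uv}/(\Theta_{uu}\Theta_{vv})^{1/2}$.

Given a kernel $K$ and a truncation lag $M$, put $m=n/M$, $C_K=\int K^2$,
$\omega_k=2\pi k/n$ and
$\kappa_M(\lambda)=M^{-1}\sum_hK(h/M)e^{-ih\lambda}$. The smoothed periodogram
is
\begin{equation}\label{eq.fhat}
\hat f(\omega)=\frac1{2\pi n}\sum_{t,s=1}^nw_\omega(t-s)X_tX_s^\top,\qquad
w_\omega(h)=\frac Mn\sum_{k=1}^n\kappa_M(\omega-\omega_k)e^{-ih\omega_k}.
\end{equation}
Thus $w_\omega$ has period $n$ and equals $K(h/M)e^{-ih\omega}$ for
$|h|\le n/2$. Using $2n$ Fourier frequencies instead gives the ordinary
lag-window estimator, to which all proofs below also apply.

Let $\hT$ be a Hermitian pilot estimator of $\Theta$ with columns
$\hat\theta_u$. In matrix form, the de-biased estimator of KP is
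\begin{gather}
\hat\rho_{uv}=\frac12\Big(\hat\beta_{uv}\sqrt{\hT_{uu}/\hT_{vv}}
+\overline{\hat\beta_{vu}}\sqrt{\hT_{vv}/\hT_{uu}}\Big),\quad\text{where}
\nonumber\\
\hat\beta_{vu}=-\frac{\hT_{vu}}{\hT_{vv}}
+\frac{\hat\theta_v^*\hat f\hat\gamma_{vu}}{\hT_{vv}\,e_u^\top\hat f\hat\gamma_{vu}},
\qquad \hat\gamma_{vu}=\hT_{vv}\hat\theta_u-\hT_{vu}\hat\theta_v.\label{eq.beta}
\end{gather}
These are their formulas (12) and (13), with the sign and conjugation of the
pilot coefficient fixed by their regression (8).

For a band $\mathcal W\subset[0,\pi]$ and a spacing $1\le N\lesssim1$, let $\cL$
be the set of frequencies $\pi lN/M$, $1\le l\le M/N-1$, that belong to
$\mathcal W$, and suppose that $d=|\cL|\ge1$. With
$V(z)=\frac12C_K(1-|z|^2)(I_2-zz^\top)$, the statistic in \eqref{eq.main} is
\[
\cM_{uv}=m\max_{\omega\in\cL}\,(\hat\rho_{uv}-\rho_{uv})^\top
V(\hat\rho_{uv})^{-1}(\hat\rho_{uv}-\rho_{uv}).
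\]
Where a statistic is undefined it may be given any value.

\section{Testing}

\subsection{A Single Hypothesis}

For $\delta\in[0,1)$ consider the hypothesis $H_0^{(u,v)}$ that
$|\rho_{uv}|\le\delta$ on $\mathcal W$, and the statistic
\[
T_{uv}=\max_{\omega\in\cL}
\frac{2m\,(|\hat\rho_{uv}|-\delta)_+^2}{C_K(1-|\hat\rho_{uv}|^2)^2}.
\]
For $\delta=0$ this is statistic (14) of KP. For $\delta>0$ their display lets
frequencies with $|\hat\rho_{uv}|<\delta$ contribute to the maximum, while their
proof does not. We follow the proof.

\begin{thm}\label{thm.level}
Let Assumptions 1--5 of Section~4 hold and let $G_d(t_\alpha)=\alpha\in(0,1)$.
Under $H_0^{(u,v)}$ we have $P(T_{uv}\ge t_\alpha)\le\alpha+o(1)$.
\end{thm}

\subsection{Multiple Hypotheses}

Let $\cQ$ be a set of $q$ pairs $u<v$. Reject $H_0^{(u,v)}$ if
$T_{uv}\ge\hat t$, where
\[
\hat t=\inf\Big\{0\le t\le2\log(dq):\ qG_d(t)\le
\alpha\max\Big(1,\sum\nolimits_{\cQ}\ind(T_{uv}\ge t)\Big)\Big\},
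\]
and $\hat t=2\log(dq)$ if the set is empty. The false discovery rate (FDR) is
the expected proportion of true hypotheses among the rejected ones.

\begin{thm}\label{thm.fdr}
Let Assumptions 1--5 hold and $C_K<4$. Suppose that the number of pairs in $\cQ$
with $\max_{\cL}|\rho_{uv}|>\delta+2\sqrt{\log(dq)/m}$ tends to infinity. Then
$FDR\le\alpha+o(1)$.
\end{thm}

As in the proof of KP's Theorem~2, signals are measured at the tested
frequencies. That proof applies a bound for fixed thresholds at the random point
$\hat t$. Marginal bounds alone cannot justify this step, see Dobriban (2026),
and we supply the required joint bound.

\section{Asymptotic Considerations}

Let $X_{t,\{k\}}$ be $X_t$ with $\eps_k$ replaced by an independent copy, as in
Wu (2005).

\begin{asp}
There are $\tau\ge8$ and $r\in[0,1/\tau]$ such that
$E\|X_0\|_\infty^\tau\le Cp^{\tau r}$ and, for all unit vectors $x$ and $t\ge0$,
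$E|x^\top X_0|^\tau\le C$ and $E|x^\top(X_t-X_{t,\{0\}})|^2\le Ce^{-ct}$.
\end{asp}

This follows from KP's Assumption~1. For the first bound, write $X_0$ as the sum
of its martingale projections.

\begin{asp}
$K$ is even, Lipschitz on $[-1,1]$ and zero outside, with $K(0)=1$. The function
$k_2(\lambda)=M^{-1}\sum_hK^2(h/M)e^{-ih\lambda}$ is $O(\log^{-2}n)$ at all sums
and all nonzero differences of two elements of $\cL$.
\end{asp}

The last requirement is what KP obtain from the decay
$|k_2(\pi j/M)|\le C(j^{-r_0}+1/M)$ and their choice $N=\log^{2/r_0}M$. For the
uniform kernel it holds with $N=1$.

\begin{asp}
Uniformly in $\omega$, $\|\Theta\|_2\le C$, $\|\Theta\|_1\le Cs_p$, and the bias
$B=E\hat f-f$ satisfies
\begin{equation}\label{eq.bias}
\sqrt m\,\|\Theta B\Theta\|_{\max}=o(\log^{-1/2}n).
\end{equation}
\end{asp}

Here \eqref{eq.bias} replaces the printed condition
$\sqrt m\|B\|_{\max}=o(\log n)$. It is $\Theta B\Theta$ that enters the
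estimator, also in KP's proof. By \eqref{eq.B} below, \eqref{eq.bias} holds
whenever $|1-K(x)|\le C|x|^k$ and $a>1/(2k+1)$. The remaining two assumptions
are unchanged from KP.

\begin{asp}
For all $x>0$, $P(\sup_\omega\|\hT-\Theta\|_{\max}\ge x)\le g(x)$ and
$P(\sup_\omega\|\hT-\Theta\|_1\ge x)\le g(x/s_p)$, where
\[
g(x)=Cn\Big(\frac{p^{2r}\max(1,\log^Cp)}{mx}\Big)^{\tau/2}+CMp^2e^{-cmx^2}.
\]
\end{asp}

\begin{asp}
$M\asymp n^a$ with $a\in[1/5,4/7]$, $s_p=n^{s_1}$ with $0\le s_1\le3(1-a)/8$,
$p\le n^b$, and
$A_n:=p^{\tau r}s_p^{\tau/2}n^{1+a+2b-7\tau(1-a)/16}\to0$.
\end{asp}

In particular, $M\ge cm^{1/4}$ and $s_p\le Cm^{3/8}$. The remainder in the main
theorem is governed by
\[
\pi_n=p^{\tau r}s_p^{\tau/4}\,n^{1-3\tau(1-a)/8}.
\]
Comparing exponents gives $\pi_n\le n^{-1/35}A_n^{6/7}$, so $\pi_n$ tends to
zero at a polynomial rate.

\begin{thm}\label{thm.clt}
Let Assumptions 1--5 hold and $u\ne v$. For fixed $\omega\notin\pi\mathbb Z$,
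$\sqrt m\,V(\rho_{uv})^{-1/2}(\hat\rho_{uv}-\rho_{uv})\overset d\to
\mathcal N(0,I_2)$. For $\omega\in\pi\mathbb Z$,
$\sqrt m\,(\hat\rho_{uv}-\rho_{uv})/(1-\rho_{uv}^2)\overset d\to
\mathcal N(0,C_K)$.
\end{thm}

\begin{thm}\label{thm.max}
Under Assumptions 1--5 there is a constant $C_0$ such that for every $\kappa>0$,
uniformly in $u\ne v$ and $0\le t\le\kappa\log n$,
\begin{equation}\label{eq.tail}
P(\cM_{uv}\ge t)=(1+o(1))\,G_d(t)+O(\pi_n\log^{C_0}n).
\end{equation}
In particular, \eqref{eq.main} holds whenever
\begin{equation}\label{eq.rate}
\pi_n\log^{C_0}n=o(d\,n^{-a-2b}).
\end{equation}
\end{thm}

Since $\pi_nn^{a+2b}=A_nn^{\tau((1-a)/4-s_1)/4}$, Assumption~5 itself implies
\eqref{eq.rate} if $s_1>(1-a)/4$. If $\mathcal W$ contains an interval, then
$M\lesssim d$ and $s_1>(1-a)/4-4a/\tau$ is enough. Section~C shows that in
general \eqref{eq.rate} cannot be weakened by more than a power of $\log n$. We
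do not determine the best power.

\appendix
\section{Auxiliary Results}

Assumptions 1--5 are in force. Put
$X_t^{(h)}=E(X_t\mid\eps_t,\ldots,\eps_{t-h+1})$. Since $X_t^{(h+1)}-X_t^{(h)}$
is a conditional expectation of $X_t-X_{t,\{t-h\}}$, we have
\begin{equation}\label{eq.memory}
E|x^*(X_t-X_t^{(h)})|^2\le Ce^{-ch}|x|^2 .
\end{equation}
As $X_h^{(h)}$ is independent of $X_0$, it follows that
$\|\Gamma(h)\|_2\le Ce^{-c|h|}$. Hence $f$, $f'$ and $\Theta'=-\Theta f'\Theta$
are bounded in spectral norm. The eigenvalues of $\Theta$ lie in $[c,C]$, so
$\Theta_{uu}\ge c$ and $|\rho_{uv}|\le1-c$. Moreover,
\begin{equation}\label{eq.B}
\|B\|_2\le C\sum\nolimits_{|h|\le M}e^{-c|h|}|1-K(h/M)|+C/n\le C/M.
\end{equation}

Let $\ell=\lceil\log^2n\rceil$ and $Y_t=X_t^{(\ell)}$. Cut $\{1,\ldots,n\}$ into
$\lfloor m\rfloor$ consecutive intervals $I_j$ with lengths between $M$ and
$2M$, index them cyclically, and put $I_j^+=I_{j-1}\cup I_j\cup I_{j+1}$. Define
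\[
\Xi_j(\omega)=\frac1{2\pi\sqrt{nM}}\sum_{t\in I_j}\sum_{s\in I_j^+}
w_\omega(t-s)\,(Y_tY_s^\top-EY_tY_s^\top),\qquad \Xi=\sum_j\Xi_j .
\]
Write $D=\hat f-E\hat f$. Then $\Xi$ is exactly $\sqrt m\,D$ computed from $Y$
in place of $X$. By \eqref{eq.memory} and Markov's inequality, for given
$\omega$ and vectors $x,z$ of bounded norm,
\begin{equation}\label{eq.XY}
|x^*(\sqrt m\,D-\Xi)z|\le1/n\quad\text{outside a negligible event.}
\end{equation}
The $\Xi_j$ are \emph{3-dependent}, meaning that two subfamilies are independent
if their index sets are at cyclic distance greater than 3.

\subsection{Error bounds for the spectral estimator}

The first lemma is a form of the truncation argument of Fuk and Nagaev (1971).

\begin{lem}\label{lem.sum}
Let $\eta_1,\ldots,\eta_k$ be centered complex random variables that can be
sorted into at most $\ell$ classes of independent variables, and let
$\sum_iE|\eta_i|^2\le\sigma^2$. Outside a negligible event,
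$|\sum_i\eta_i|\le4\ell^2(\sigma+\max_i|\eta_i|)$.
\end{lem}

\begin{proof}
It suffices to show $\sum\eta_i\le2\ell(\sigma+\max|\eta_i|)$ for independent
real variables. Since $e^x\ind(|x|\le1)\le1+x+x^2$, we have for $y\ge\sigma$
\[
E\big[e^{\sum\eta_i/y}\ind(\max|\eta_i|\le y)\big]
\le\prod\nolimits_i(1+E\eta_i^2/y^2)\le e .
\]
Thus $P(\sum\eta_i>\ell y,\ \max|\eta_i|\le y)\le e^{1-\ell}$. Take the union
over $y=\sigma,2\sigma,4\sigma,\ldots,2^\ell\sigma$ and note that
$P(\max|\eta_i|>2^\ell\sigma)\le4^{-\ell}$.
\end{proof}

\begin{lem}\label{lem.block}
Let $\cA$ be a set of at most $n^C$ vectors of bounded norm such that
$E\max_{x\in\cA}|x^*X_0|^\tau\le C\nu$, where $\nu\ge1$. Put
$b_j=\max\{|x^*\Xi_j(\omega)z|:x,z\in\cA,\ \omega\in\cL\}$.

(i) $(Eb_j^3)^{1/3}\lesssim m^{-1/2}\big(1+(M\nu)^{2/\tau}/M\big)$.

(ii) Outside an event of probability $\lesssim\nu nm^{-3\tau/8}$ we have
$\max_jb_j\le1/\ell$, and $|x^*\Xi(\omega)z|\lesssim1$ for all $x,z\in\cA$ and
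$\omega\in\cL$.
\end{lem}

\begin{proof}
Let $R_j=\max\{|x^*Y_t|:x\in\cA,\ t\in I_j^+\}$. Jensen's inequality gives
$ER_j^\tau\le CM\nu$. By \eqref{eq.fhat},
\[
\sum_{t\in I_j,\,s\in I_j^+}w_\omega(t-s)\,x^*Y_tY_s^\top z
=\frac Mn\sum_{k=1}^n\kappa_M(\omega-\omega_k)
\sum_{t\in I_j}x^*Y_te^{-it\omega_k}\;
\overline{\sum_{s\in I_j^+}z^*Y_se^{-is\omega_k}} .
\]
The left side has mean $O(M\ell)$. Summation by parts gives
$M|\kappa_M(\lambda)|\le C\min(M,1/|\lambda|)$ on $[-\pi,\pi]$, so
$(M/n)\sum_k|\kappa_M(\omega-\omega_k)|\le C\log n$. Sort the times by their
residue modulo $\ell$ and apply Lemma~\ref{lem.sum}. Outside a negligible event
all the Fourier sums are $\lesssim\sqrt M+R_j$, and therefore
\[
b_j\lesssim m^{-1/2}(1+R_j^2/M)\le m^{-1/2}+Cm^{-3/4}R_j^2 .
\]
This proves (i), the negligible event being handled by H\"older's inequality and
the trivial bound $Eb_j^4\le n^C$. Markov's inequality for $\max_jR_j^\tau$ gives
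the first claim of (ii). Finally, (i) for the set $\{x,z\}$ and $\nu=1$ gives
$\sum_jE|x^*\Xi_jz|^2\lesssim1$. The $\Xi_j$ can be sorted into seven classes of
independent matrices, so Lemma~\ref{lem.sum} yields the second claim.
\end{proof}

\subsection{Error bounds for the de-biased estimator}

Put $\Delta=\hT-\Theta$, $U=\Theta(\hat f-f)\Theta$, $\eta=m^{-1/4}/\log n$ and,
for a matrix $A$,
\[
\Lambda_{uv}(A)=\frac{A_{uv}}{\sqrt{\Theta_{uu}\Theta_{vv}}}
+\frac{\rho_{uv}}2\Big(\frac{A_{uu}}{\Theta_{uu}}+\frac{A_{vv}}{\Theta_{vv}}\Big).
\]

\begin{lem}\label{lem.lin}
Suppose that $\|\Delta\|_{\max}\le\eta/\sqrt{s_p}$,
$\|\Delta\|_1\le\eta\sqrt{s_p}$, and $|x^*Dz|\lesssim m^{-1/2}$ for
$x,z\in\{e_1,\ldots,e_p,\theta_u,\theta_v\}$. Then
$\hat\rho_{uv}-\rho_{uv}=\Lambda_{uv}(U)+O(m^{-1/2}/\log n)$.
\end{lem}

\begin{proof}
Write $\approx$ for equality up to $O(\eta m^{-1/4})$. The columns of $\Delta$
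have Euclidean norm at most $\eta$ and sum norm at most $Cm^{-1/16}$. Split
$\hat f=f+B+D$, where $\|B\|_2\le Cm^{-1/4}$, and use the first bound against
$f$ and $B$ and the second against $D$. For $j,k\in\{u,v\}$ this gives
\[
\hat\theta_j^*f\hat\theta_k\approx\Theta_{jk}+2\Delta_{jk},\qquad
\hat\theta_j^*(B+D)\hat\theta_k\approx U_{jk},\qquad
e_j^\top\hat f\hat\theta_k=\ind(j=k)+O(m^{-1/4}).
\]
Thus $\hat\theta_j^*\hat f\hat\theta_k\approx\hT_{jk}+Q_{jk}$ with $Q=\Delta+U$,
and $Q_{jk}=O(\eta)$ by \eqref{eq.bias}. Inserting this in \eqref{eq.beta}, we get
\[
\hat\beta_{vu}\approx-\frac{\hT_{vu}}{\hT_{vv}}
+\frac{\hT_{vv}Q_{vu}-\hT_{vu}Q_{vv}}{\hT_{vv}^2}
\approx-\frac{\hT_{vu}-Q_{vu}}{\hT_{vv}-Q_{vv}} .
\]
The pilot error has cancelled, since $\widetilde\Theta:=\hT-Q=\Theta-U$. The same
holds with $u$ and $v$ exchanged, so
\[
\hat\rho_{uv}\approx-\frac{\widetilde\Theta_{uv}}
{(\widetilde\Theta_{uu}\widetilde\Theta_{vv})^{1/2}}\cdot\frac{y+y^{-1}}2,\qquad
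y=\Big(\frac{\hT_{uu}\widetilde\Theta_{vv}}{\hT_{vv}\widetilde\Theta_{uu}}\Big)^{1/2}
=1+O(\eta).
\]
The second factor is $1+O(\eta^2)$, and by Taylor's formula the first is
$\rho_{uv}+\Lambda_{uv}(U)+O(\eta^2)$.
\end{proof}

\subsection{Covariance structure}

The following calculation is classical, see Brillinger (2001). Finite memory
makes it short.

\begin{lem}\label{lem.cov}
Uniformly in $\omega,\omega'$ and in vectors $x,z,x',z'$ of bounded norm,
\begin{align*}
E\big[x^*\Xi(\omega)z\cdot x'^*\Xi(\omega')z'\big]
={}&k_2(\omega-\omega')\,x^*f(\omega')z'\cdot x'^*f(\omega')z\\
&+k_2(\omega+\omega')\,x^*f(-\omega')\overline{x'}\cdot z'^\top f(-\omega')z
+O(\ell^3/M+\ell^2/m).
\end{align*}
\end{lem}

\begin{proof}
Let $\Gamma_Y$ be the autocovariance function of $Y$. The left side is
$(4\pi^2nM)^{-1}$ times the sum over $t,s,t',s'$ of
$w_\omega(t-s)w_{\omega'}(t'-s')$ multiplied by
\[
x^*\Gamma_Y(t-s')z'\cdot x'^*\Gamma_Y(t'-s)z
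+x^*\Gamma_Y(t-t')\overline{x'}\cdot z'^\top\Gamma_Y(s'-s)z
+\text{a fourth cumulant}.
\]
The cumulant is bounded and vanishes unless all four times are within $3\ell$ of
each other. It contributes $O(\ell^3/M)$.

In the first product put $h=t-s$, $j=t-s'$ and $j'=t'-s$, where only
$|j|,|j'|<\ell$ matter. The times $t$ within $2M$ of $1$ or $n$ contribute
$O(\ell^2/m)$. For the other $t$ the weight is
\[
K(h/M)\,K((h-j-j')/M)\,e^{-ih(\omega-\omega')}e^{-i(j+j')\omega'}.
\]
As $K$ has bounded variation, replacing the second kernel by $K(h/M)$ costs
$O(\ell^3/M)$. The sums over $h,j,j'$ now factorize and give the first term,
because $\sum_j\Gamma_Y(j)e^{-ij\omega'}=2\pi f(\omega')+O(\ell e^{-c\ell})$ by
\eqref{eq.memory}. Exchanging $t'$ and $s'$ turns the second product into the
first, with $(\omega',x',z')$ replaced by
$(-\omega',\overline{z'},\overline{x'})$.
\end{proof}

Let $H_\omega$, $\omega\in\cL$, be independent standard Gaussian vectors in the
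real space of Hermitian $p\times p$ matrices with the Frobenius norm, so that
$E[x^*H_\omega z\cdot x'^*H_\omega z']=x^*z'\cdot x'^*z$. By Assumption~2 and
$k_2(0)=C_K+O(1/M)$, the moments in Lemma~\ref{lem.cov} agree on $\cL$, up to
$O(\log^{-2}n)$, with those of $\sqrt{C_K}f^{1/2}H_\omega f^{1/2}$. For Hermitian
matrices these moments determine all covariances of real and imaginary parts.
Our Gaussian target is therefore
\[
Z_{uv}(\omega)=\sqrt{C_K}\,V(\rho_{uv})^{-1/2}\Lambda_{uv}(A),\qquad
A=\Theta^{1/2}H_\omega\Theta^{1/2}.
\]
For a fixed pair $(u,v)$, the $Z_{uv}(\omega)$ are independent
$\mathcal N(0,I_2)$ vectors. To see this, rescale so that
$\Theta_{uu}=\Theta_{vv}=1$ and $\Theta_{uv}=-\rho$, and put $S=A_{uu}+A_{vv}$.
Then $E|A_{uv}|^2=1$, $EA_{uv}^2=\rho^2$, $EA_{uv}S=-2\rho$ and
$ES^2=2+2|\rho|^2$. Hence $\Lambda=A_{uv}+\rho S/2$ satisfies
$E|\Lambda|^2=(1-|\rho|^2)(1-|\rho|^2/2)$ and
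$E\Lambda^2=-\rho^2(1-|\rho|^2)/2$, which says that
$\cov(\Lambda)=V(\rho)/C_K$.

\subsection{Gaussian approximation with relative error}

Call a positive $C^3$ function $\Psi$ on a Euclidean space \emph{$L$-regular} if
\[
\sum\nolimits_{i_1,\ldots,i_k}|\partial_{i_1}\cdots\partial_{i_k}\Psi|
\le L^k\,\Psi,\qquad k=1,2,3 .
\]
Then $\Psi(w+y)\le e^{L\|y\|_\infty}\Psi(w)$. Sums of $L$-regular functions are
$L$-regular, and by Leibniz's rule $\Psi^k$ is $kL$-regular for $k\in\mathbb N$.
The next lemma is the main step.

\begin{lem}\label{lem.compare}
Let $W=\sum_j\xi_j$ be a finite sum of centered 3-dependent vectors with
$\|\xi_j\|_\infty\le1/L$, and let $Z$ be centered Gaussian. For every
$L$-regular $\Psi$ and an absolute constant $C$,
\[
\Big|\log\frac{E\Psi(W)}{E\Psi(Z)}\Big|
\le CL^2\|\cov W-\cov Z\|_{\max}+CL^3\sum\nolimits_jE\|\xi_j\|_\infty^3 .
\]
\end{lem}

\begin{proof}
Take $Z$ independent of the $\xi_j$ and put
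$W_\vartheta=\sqrt\vartheta\,W+\sqrt{1-\vartheta}\,Z$ and
$h(\vartheta)=E\Psi(W_\vartheta)$. Since $\Psi$ and its derivatives grow at most
exponentially, Gaussian integration by parts gives
\[
2h'(\vartheta)=\sum\nolimits_j\vartheta^{-1/2}E\,\xi_j^\top\nabla\Psi(W_\vartheta)
-\langle\cov Z,E\nabla^2\Psi(W_\vartheta)\rangle,
\]
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Let
$\xi_{j,k}$ be the sum of the $\xi_i$ with $i$ at distance at most $k$ from $j$.
As $\xi_j$ is centered and independent of $W_\vartheta-\sqrt\vartheta\,\xi_{j,3}$,
the $j$th summand equals
\begin{equation}\label{eq.stein}
\int_0^1E\big\langle\xi_j\xi_{j,3}^\top,\,
\nabla^2\Psi(W_\vartheta-y\sqrt\vartheta\,\xi_{j,3})\big\rangle\,dy .
\end{equation}
Move the argument of the Hessian to $W_\vartheta-\sqrt\vartheta\,\xi_{j,6}$,
which is independent of $\xi_j\xi_{j,3}^\top$, factorize the expectation, and
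then move the argument to $W_\vartheta$.

To bound the cost, let $a_j$ be the sum of $\|\xi_i\|_\infty$ over the $i$ at
distance at most 6 from $j$, and put
$\Psi_j=\Psi(W_\vartheta-\sqrt\vartheta\,\xi_{j,9})$. Each move has length at most
$a_j$ in the maximum norm. Along both moves $\Psi$ stays within a factor $e^{19}$
of $\Psi_j$. Hence the absolute changes of the entries of the Hessian sum to at
most $CL^3a_j\Psi_j$. Since $a_j$ and $\Psi_j$ are independent and
$E\Psi_j\le Ch(\vartheta)$, expression \eqref{eq.stein} is
\[
\big\langle E\xi_j\xi_{j,3}^\top,\,E\nabla^2\Psi(W_\vartheta)\big\rangle
+O\big(L^3Ea_j^3\big)\,h(\vartheta).
\]
Now $\sum_jE\xi_j\xi_{j,3}^\top=\cov W$. Thus $|h'/h|$ is at most the asserted
bound, and we integrate over $(0,1)$.
\end{proof}

The last lemma applies this to the estimator. Let $Z$ collect the
$Z_{uv}(\omega)$ for $(u,v)\in\cQ$ and $\omega\in\cL$. Only
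Theorem~\ref{thm.fdr} needs more than one pair.

\begin{lem}\label{lem.rep}
There are a random vector $W=(W_{uv}(\omega))$, an event $\Omega_n$ and numbers
$\epsilon_n=o(\log^{-1/2}n)$ with the following properties.

(i) If $L=o(\log n)$, then $E\Psi(W)=(1+o(1))E\Psi(Z)$ uniformly over
$L$-regular $\Psi$.

(ii) On $\Omega_n$, for all pairs and frequencies,
$|\hat\rho_{uv}-\rho_{uv}|\le m^{-1/4}$ and
\[
\big|\sqrt m\,V(z)^{-1/2}(\hat\rho_{uv}-\rho_{uv})-W_{uv}(\omega)\big|\le\epsilon_n
\quad\text{whenever }|z-\rho_{uv}|\le m^{-1/4}.
\]

(iii) $P(\Omega_n^c)\to0$, and $P(\Omega_n^c)\lesssim\pi_n$ if $\cQ$ is a single
pair.
\end{lem}

\begin{proof}
Let $\cA$ consist of $e_1,\ldots,e_p$ and the $\theta_u(\omega)$, $\omega\in\cL$,
for the $k$ indices $u$ that occur in $\cQ$. The supremum over $\omega$ of
$|\theta_u(\omega)^*X_0|$ is bounded both by $Cs_p\|X_0\|_\infty$ and by
$|\theta_u(0)^*X_0|+\int_0^{2\pi}|\theta_u'(\omega)^*X_0|\,d\omega$, and the
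latter has bounded $\tau$th moment. So Lemma~\ref{lem.block} applies with
$\nu=p^{\tau r}+\min(k,s_p^\tau p^{\tau r})\le2\min(p,s_p^\tau p^{\tau r})$. By
Assumption~5, $(M\nu)^{5/2}\le CnMp^2s_p^{\tau/2}p^{\tau r}\le Cm^{7\tau/16}$,
that is,
\begin{equation}\label{eq.nu}
M\nu\le Cm^{7\tau/40}.
\end{equation}

Let $\Omega_n$ be the event on which \eqref{eq.XY}, the conclusions of
Lemma~\ref{lem.block}(ii) and the two bounds on $\Delta$ in Lemma~\ref{lem.lin}
hold, for all $x,z\in\cA$ and $\omega\in\cL$. Then
\[
P(\Omega_n^c)\lesssim g(\eta/\sqrt{s_p})+\nu nm^{-3\tau/8}
\lesssim\pi_n+\nu nm^{-3\tau/8}.
\]
The last term is $O(\pi_n)$ if $k=2$, and always $O(m^{1-\tau/5})$ by
\eqref{eq.nu}. This proves (iii).

Let $\zeta_j$ be the vector with components
$V(\rho_{uv})^{-1/2}\Lambda_{uv}(\Theta\Xi_j\Theta)$, so that
$\|\zeta_j\|_\infty\le Cb_j$. Lemma~\ref{lem.block}(i), \eqref{eq.nu} and
$M\ge cm^{1/4}$ give
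$\beta:=\sum_jE\|\zeta_j\|_\infty^3\lesssim m\cdot m^{-6/5}=m^{-1/5}$. Let
$\xi_j$ be $\zeta_j\ind(\|\zeta_j\|_\infty\le1/\log n)$ minus its mean, and put
$W=\sum_j\xi_j$. On $\Omega_n$ nothing is truncated, so there
$\|W-\sum_j\zeta_j\|_\infty\le\beta\log^2n$. Lemma~\ref{lem.lin}, \eqref{eq.bias}
and \eqref{eq.XY} now give $|\hat\rho_{uv}-\rho_{uv}|\lesssim m^{-1/2}$ and (ii)
for $z=\rho_{uv}$. The other $z$ follow because $V^{-1/2}$ is Lipschitz near
$\rho_{uv}$.

Finally, $E\|\zeta_j-\xi_j\|_\infty^{3/2}\le C\log^{3/2}n\,E\|\zeta_j\|_\infty^3$.
By 3-dependence and H\"older's inequality, the covariance matrices of $W$ and
$\sum_j\zeta_j$ differ entrywise by $O(\beta\log n)$. Hence
$\|\cov W-\cov Z\|_{\max}=O(\log^{-2}n)$ by Section~A.3, and
Lemma~\ref{lem.compare} gives (i).
\end{proof}

\begin{rmk}\label{rmk.bias}
If $a>1/5$, then $\|B\|_2\le\eta$ by \eqref{eq.B}, and Lemma~\ref{lem.lin} does
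not need \eqref{eq.bias}. Lemma~\ref{lem.rep} then holds without any bias
condition, provided that in the display of (ii) the estimator is centered at
$\rho_{uv}+\Lambda_{uv}(\Theta B\Theta)$.
\end{rmk}

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm.max}]
We may assume $\kappa\ge2$. Apply Lemma~\ref{lem.rep} to the single pair $(u,v)$
and put $L=\min(1/\epsilon_n,\log^{3/4}n)$, $x=\sqrt t$ and $\mu=de^{-t/2}$. Note
that $(1+x)/L\to0$ uniformly in $t$. For $w=(w_\omega)\in(\mathbb R^2)^{\cL}$
define
\[
z_\omega=\sqrt{1+L^2|w_\omega|^2}-Lx,\quad F=\lambda_0\sum_\omega e^{z_\omega},\quad
\phi=1-e^{-F},\quad\psi=\sum_\omega\frac1{\cosh z_\omega}.
\]
Here $\lambda_0\ge1$ is any constant, and $\lambda_0=1$ will do for this proof.
The derivatives of $z_\omega$ of order $k\le3$ are $O(L^k)$, so $F$ and $\psi$ are
$CL$-regular. So is $\phi$, because $(F+F^2+F^3)e^{-F}\le6(1-e^{-F})$.

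Suppose that numbers $y_\omega$ satisfy $|y_\omega-|w_\omega||\le1/L$. Then
$|z_\omega-L(y_\omega-x)|\le2$. Distinguishing the cases $z_\omega<-2$,
$|z_\omega|\le2$ and $z_\omega>2$, we see that
$|\exp(-\lambda_0e^{z_\omega})-\ind(y_\omega<x)|\le C/\cosh z_\omega$. Taking
products over $\omega$ yields
\begin{equation}\label{eq.smooth}
\big|\phi(w)-\ind(\max\nolimits_\omega y_\omega\ge x)\big|\le C\psi(w).
\end{equation}
For the Gaussian vector, $y^2/2\ge x^2/2+x(y-x)$ gives
\[
E\psi(Z)\le Cd\int_0^\infty ye^{-y^2/2}e^{-L|y-x|}\,dy\le C\mu(1+x)/L=o(\mu).
\]
Hence \eqref{eq.smooth} with $w=Z$ and $y_\omega=|Z_{uv}(\omega)|$ shows that
\begin{equation}\label{eq.phiZ}
E\phi(Z)=G_d(t)+o(\mu)\le2\mu .
\end{equation}
On $\Omega_n$ we may also use \eqref{eq.smooth} with $w=W$ and
$y_\omega=\sqrt m\,|V(\hat\rho_{uv})^{-1/2}(\hat\rho_{uv}-\rho_{uv})|$. By
Lemma~\ref{lem.rep}(i), $E\psi(W)=o(\mu)$ and $E\phi(W)=G_d(t)+o(\mu)$. Therefore,
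for some $\gamma_n\to0$ not depending on $t$,
\[
|P(\cM_{uv}\ge t)-G_d(t)|\le\gamma_n^2\,\mu+P(\Omega_n^c).
\]
Now $G_d(t)\ge1-e^{-\mu}\ge\mu/(1+\mu)$. If $\mu\le1/\gamma_n$, then
$\gamma_n^2\mu\le2\gamma_nG_d(t)$ and \eqref{eq.tail} follows. If
$\mu>1/\gamma_n$, compare with the larger threshold at which $\mu=1/\gamma_n$,
which is at most $2\log n$. By monotonicity, both $G_d(t)$ and
$P(\cM_{uv}\ge t)$ are then $1-o(1)$. This proves \eqref{eq.tail}. Finally,
$G_d(t)\ge c\,dn^{-a-2b}$ on the range in \eqref{eq.main}, so \eqref{eq.rate}
implies \eqref{eq.main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.clt}]
The lemmas use the grid only through $d\le M$ and Assumption~2. For
$\omega\notin\pi\mathbb Z$, summation by parts gives $k_2(2\omega)=O(1/M)$, so we
may take $\cL=\{\omega\}$. The function $w\mapsto e^{\lambda^\top w}$ is
$\|\lambda\|_1$-regular. By Lemma~\ref{lem.rep}(i) the moment generating function
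of $W$ converges to that of $\mathcal N(0,I_2)$, and parts (ii) and (iii) finish
the proof. For $\omega\in\pi\mathbb Z$, $f$ is real and both terms in
Lemma~\ref{lem.cov} have the coefficient $k_2(0)$. This amounts to replacing
$H_\omega$ by $\sqrt2\operatorname{Re}H_\omega$. The same argument gives a real
Gaussian approximation with variance $2V(\rho_{uv})_{11}=C_K(1-\rho_{uv}^2)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.level}]
On $\Omega_n$ the matrix $V(\hat\rho_{uv})$ is positive definite. If
$\hat\rho_{uv}\ne0$, it has the eigenvector $e=\hat\rho_{uv}/|\hat\rho_{uv}|$ with
eigenvalue $C_K(1-|\hat\rho_{uv}|^2)^2/2$. Under $H_0^{(u,v)}$ we have
$e^\top(\hat\rho_{uv}-\rho_{uv})\ge|\hat\rho_{uv}|-\delta$, and hence
$T_{uv}\le\cM_{uv}$ on $\Omega_n$. Apply \eqref{eq.tail} at
$t_\alpha\le2\log(d/\alpha)$.
\end{proof}

For the last proof, and only there, we use a special case of Theorem~1(i) of
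Chen et al.\ (2015). If $Z_1,\ldots,Z_q$ are jointly Gaussian vectors, each of
them standard, whose joint covariance matrix is at most $C_1I$, then for
nonnegative measurable $g_i$,
\begin{equation}\label{eq.holder}
E\prod\nolimits_ig_i(Z_i)\le\prod\nolimits_i\big(Eg_i(Z_i)^{C_1}\big)^{1/C_1}.
\end{equation}
This applies to the vectors $Z_{uv}=(Z_{uv}(\omega))_\omega$ with a constant
$C_1$. Indeed, $\sum_v|\rho_{uv}|^2\le C|\theta_u|^2\le C$ implies
$\sum_{u<v}|\Lambda_{uv}(A)|^2\le C\|A\|_F^2$, so the linear map from
$(H_\omega)$ to $Z$ has bounded norm.

\begin{proof}[Proof of Theorem~\ref{thm.fdr}]
Apply Lemma~\ref{lem.rep} to $\cQ$. We begin with a reduction as in Liu (2013).
Let $q_1\to\infty$ be the number of pairs counted in the theorem. For each of
them, at a suitable frequency and on $\Omega_n$,
\[
\sqrt{T_{uv}}\ge\sqrt{2/C_K}\,\big(2\sqrt{\log(dq)}-C|W_{uv}(\omega)|-C\big).
\]
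By Lemma~\ref{lem.rep}(i), $W_{uv}(\omega)$ has uniformly bounded exponential
moments. As $C_K<4$, Markov's inequality shows that, with probability tending to
one, at least $q_1/2$ statistics exceed $2\log(dq)$. Define $t_0$ by
$qG_d(t_0)=\mu_0:=\alpha q_1/2$. Since $qG_d(2\log(dq))\le1$, on this event we
have $\hat t\le t_0$, and $\hat t$ satisfies the inequality in its definition. As
$T_{uv}\le\cM_{uv}$ on $\Omega_n$ for true hypotheses, the false discovery
proportion is then at most
\[
\alpha\sup_{t\le t_0}\frac{S(t)}{qG_d(t)},\qquad
S(t)=\sum\nolimits_{\cQ}\ind(\cM_{uv}\ge t).
\]

Fix $\epsilon\in(0,1)$. For the $O(\log n)$ integers $j\ge0$ with
$\mu_j:=(1+\epsilon)^j\mu_0\le q/(1+\epsilon)$, define $t_j$ by $qG_d(t_j)=\mu_j$.
We show that, with probability tending to one, $S(t_j)\le(1+\epsilon)^3\mu_j$ for
all these $j$. By monotonicity and $S\le q$, the supremum is then at most
$(1+\epsilon)^4$, which proves the theorem.

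Take $\phi$ from the proof of Theorem~\ref{thm.max} with $t=t_j$ and with
$\lambda_0$ so large that $1-\exp(-\lambda_0e^{-2})\ge1/(1+\epsilon)$. Put
$\Phi_j(w)=\sum_{\cQ}\phi(w_{uv})$. On $\Omega_n$ we have
$S(t_j)\le(1+\epsilon)\Phi_j(W)$. Since $de^{-t_j/2}\le G_d(t_j)/(1-G_d(t_j))$,
\eqref{eq.phiZ} gives $\mu_j':=E\Phi_j(Z)=(1+o(1))\mu_j$ uniformly in $j$. As
$0\le\phi\le1$, inequality \eqref{eq.holder} yields
\[
Ee^{\lambda\Phi_j(Z)}\le\exp\big(\mu_j'(e^{C_1\lambda}-1)/C_1\big)
\le\exp\big(\mu_j'(\lambda+C_1\lambda^2)\big),\qquad0\le\lambda\le1/C_1 .
\]
Choose $k_j=\lfloor\min((\mu_j')^{1/2},\log^{1/8}n)\rfloor$ and
$\lambda=k_j/\mu_j'$. Because $y^k\le e^{k(y-1)}$, we get
$E(\Phi_j(Z)/\mu_j')^{k_j}\le e^{C_1}$. The function $\Phi_j^{k_j}$ is
$C\log^{7/8}n$-regular, so Lemma~\ref{lem.rep}(i) transfers this bound to $W$.
By Markov's inequality,
\[
\sum\nolimits_jP\big(\Phi_j(W)>(1+\epsilon)\mu_j'\big)
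\le C\sum\nolimits_j(1+\epsilon)^{-k_j}\to0,
\]
since $\mu_0\to\infty$, the $\mu_j$ grow geometrically and there are $O(\log n)$
terms.
\end{proof}

\section{Two Counterexamples}

Both examples use $\mathcal W=[0,\pi]$ and the modified Bartlett kernel
$K(x)=(1-|x|)_+$ recommended by KP. Both satisfy KP's assumptions.

\subsection{The remainder cannot be removed}

Let $X_t$ be i.i.d.\ $\mathcal N(0,2\pi I_p)$, so that $f=\Theta=E\hat f=I_p$.
Take any parameters satisfying Assumption~5 with $r>0$ and $p\ge s_p+3$. Put
$k=\lfloor s_p\rfloor$ and $z=e_3+\cdots+e_{k+2}$, and define $y>0$ by
$ky^2=m^{-1/2}\log n$. Let $\mathcal E$ be an event determined by the $p$th
coordinate of $X_1$, with
$P(\mathcal E)=g(2y)\ge c\,\pi_n\log^{-\tau/4}n$. The pilot estimator
\[
\hT=I_p+y\ind_{\mathcal E}\big((e_1+e_2)z^\top+z(e_1+e_2)^\top\big)
\]
satisfies Assumption~4, because $g$ is decreasing,
$\|\Delta\|_{\max}\le y\ind_{\mathcal E}$ and
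$\|\Delta\|_1\le2s_py\ind_{\mathcal E}$.

On $\mathcal E$ we have $\hat\theta_j=e_j+yz$ for $j=1,2$ and
$\hat\beta_{21}=\hat\theta_2^\top\hat f\hat\theta_1/e_1^\top\hat f\hat\theta_1$,
and symmetrically for $\hat\beta_{12}$. These expressions do not involve the
$p$th coordinate. Conditionally on $\mathcal E$, Lemma~\ref{lem.cov} therefore
gives $\hat\rho_{12}=m^{-1/2}\log n+O_P(m^{-1/2})$ at any one frequency, whereas
$\rho_{12}=0$. Consequently,
\[
P\big(\cM_{12}\ge2(a+2b)\log n\big)\ge P(\mathcal E)/2\ge c\,\pi_n\log^{-\tau/4}n .
\]
At this threshold $G_d\le dn^{-a-2b}$. Hence the remainder in \eqref{eq.tail} and
condition \eqref{eq.rate} are sharp up to a power of $\log n$.

For instance, take $\tau=8$, $a=1/5$, $b=3/4$, $s_1=0$, $r=1/100$ and
$4\le p\le n^{3/4}$. Then $A_n\le n^{-1/25}$, but the ratio in \eqref{eq.main} at
the right endpoint is at least $cn^{1/10}/\log^2n$.

\subsection{A bounded standardized bias is too large}

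Let $X_t=(\eps_{1,t},\,\eps_{2,t}+\eps_{1,t-1})^\top$ with standard Gaussian
innovations. Take $\hT=\Theta$, $M=\lfloor n^{1/3}\rfloor$, $\tau=8$, $s_1=0$ and
$b=1/4$, so that also \eqref{eq.rate} holds. Here
$\rho_{12}=f_{12}/\sqrt{f_{11}f_{22}}$ has modulus $1/\sqrt2$. The diagonal of $B$
vanishes and
\[
\sqrt m\,B_{12}=\sqrt m\,\big((1-1/n)(1-1/M)-1\big)f_{12}=-(1+o(1))f_{12}.
\]
Thus $\sqrt m\|B\|_{\max}=O(1)$ and the printed bias condition holds. However,
$\sqrt m\,\Lambda_{12}(\Theta B\Theta)=\sqrt m\,B_{12}/\sqrt{f_{11}f_{22}}\to-\rho_{12}$.
By Remark~\ref{rmk.bias},
\[
\cM_{12}^{1/2}=\max\nolimits_\omega|W_{12}(\omega)+c_0e_\omega|+o_P(1)
\]
for deterministic unit vectors $e_\omega$ and a constant $c_0>0$.

Let $x$ be the upper $1/d$ quantile of $\mathcal N(0,1)$. Use the functions $\phi$
and $\psi$ with $z_\omega=L(e_\omega^\top w_\omega-x)$. They are $CL$-regular,
\eqref{eq.smooth} holds with $y_\omega=e_\omega^\top w_\omega$, and
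$E\psi(Z)\le Cde^{-x^2/2}/L\le Cx/L\to0$. Hence
$P(\max_\omega e_\omega^\top W_{12}(\omega)\ge x)\to1-1/e$. The point
$t=(x+c_0/2)^2$ lies in the range of \eqref{eq.main}. There
$P(\cM_{12}\ge t)\ge1-1/e-o(1)$, while $G_d(t)\le Cxe^{-c_0x/2}\to0$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Brillinger, D.~R. (2001). \emph{Time Series: Data Analysis and Theory}. SIAM.

Chang, J., Jiang, Q., McElroy, T., and Shao, X. (2025). Statistical inference for
high-dimensional spectral density matrix. \emph{Journal of the American
Statistical Association}. arXiv:2212.13686.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse
H\"older inequalities for Gaussian random vectors. \emph{Advances in
Mathematics}, 280:643--689.

Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations
and Gaussian bootstrap over rectangles. arXiv:2612.11551.

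Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations
and multiplier bootstrap for maxima of sums of high-dimensional random vectors.
\emph{The Annals of Statistics}, 41:2786--2819.

Dahlhaus, R. (2000). Graphical interaction models for multivariate time series.
\emph{Metrika}, 51:157--172.

Deb, N., Kim, Y., and Basu, S. (2026). Inference for high-dimensional sparse
spectral precision matrices. arXiv:2606.07986.

Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR
for correlated two-sided Gaussian tests. arXiv:2607.12208.

Einmahl, U. and Mason, D.~M. (1997). Gaussian approximation of local empirical
processes indexed by functions. \emph{Probability Theory and Related Fields},
107:283--311.

Fuk, D.~Kh. and Nagaev, S.~V. (1971). Probability inequalities for sums of
independent random variables. \emph{Theory of Probability and its Applications},
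16:643--660.

Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for
high-dimensional inverse covariance estimation. \emph{Electronic Journal of
Statistics}, 9:1205--1229.

Jirak, M., Peer, D., and Wu, W.~B. (2026). Gaussian approximation for maxima under
physical dependence. arXiv:2612.26982.

Krampe, J. and Paparoditis, E. (2025). Frequency domain statistical inference for
high-dimensional time series. \emph{Journal of the American Statistical
Association}. arXiv:2206.02250.

Kreiss, J.-P., Leucht, A., and Paparoditis, E. (2024). Gaussian approximation for
lag-window estimators and the construction of confidence bands for the spectral
density. arXiv:2407.12316.

Liu, S.-H. and Zhang, Z.-S. (2021). Cram\'er-type moderate deviations under local
dependence. arXiv:2112.10946.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate
control. \emph{The Annals of Statistics}, 41:2948--2978.

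Liu, W. and Wu, W.~B. (2010). Asymptotics of spectral density estimates.
\emph{Econometric Theory}, 26:1218--1245.

R\"ollin, A. (2013). Stein's method in high dimensions with applications.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques},
49:529--549.

Wu, W.~B. (2005). Nonlinear system theory: Another look at dependence.
\emph{Proceedings of the National Academy of Sciences}, 102:14150--14154.

Wu, W.~B. and Zaffaroni, P. (2018). Asymptotic theory for spectral density
estimates of general multivariate time series. \emph{Econometric Theory},
34:1--22.

Zhang, D. and Wu, W.~B. (2021). Convergence of covariance and spectral density
estimates for high-dimensional locally stationary processes. \emph{The Annals of
Statistics}, 49:233--254.

Zhang, L. and Lu, J. (2021). StarTrek: Combinatorial variable selection with false
discovery rate control. arXiv:2108.09904.
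\par}

\end{document}
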